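\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,algorithmic}
\newtheorem{fact}{Fact}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\cvx}{\mathrm{cvx}}

\begin{document}

\title{$(\min,+)$ Vector and Matrix Products for One Input
Decomposable into Few Convex Subsequences or Monge Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$(\min,+)$ Products and Convex Subsequences}
\institute{}
\maketitle

\begin{abstract}
We consider the $(\min,+)$ convolution of two $n$-dimensional vectors
when one of them can be decomposed into $m$ arbitrarily interleaved
convex or concave subsequences and the other has no structure. Finite
entries are polynomially bounded integers, and all time bounds are
expected bounds of Las Vegas algorithms. For monotone subsequences,
such a one-sided assumption is known to be useless even if $m=1$. We
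show that for convex or concave subsequences $\Ot(mn^{1.5})$ time
suffices, and the decomposition need not be given. The same bound
follows for subsequences that are monotone of any fixed order
$d\ge 2$. If the decomposition is given, we also obtain the bound
$\Ot(m^{3/5}n^{8/5})$. It reaches $n^2$ at $m=n^{2/3}$, and we prove
that $O(n^{2/3})$ convex subsequences already capture the general
problem.

For $n\times n$ matrices, suppose that every finite entry of one factor
agrees with the corresponding entry of one of $m$ given Monge matrices,
while the infinite entries are placed arbitrarily. We compute its
$(\min,+)$ product with an arbitrary matrix in
$O(\sqrt m\,n^{(3+\omega)/2+\epsilon}+mn^{2.6+\epsilon})$ time for any
fixed $\epsilon>0$, where $\omega$ is the matrix multiplication
exponent.
\end{abstract}

\section{Introduction}

\noindent{\em $(\min,+)$ vector convolution.}
The $(\min,+)$ convolution of $a=(a_0,\dots,a_{n-1})$ and
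$b=(b_0,\dots,b_{n-1})$ has the coordinates
$c_k=\min_j(a_{k-j}+b_j)$, $0\le k\le 2n-2$. Throughout, input entries
are $+\infty$ or integers of absolute value $n^{O(1)}$. The problem was
believed to need essentially quadratic time until the recent work of
Alman and Vassilevska Williams \cite{AV26}. The smallest exponent that
we have seen reported since is $1.834$ (see Lemma~3.9 in \cite{Z26}).

Lingas and Persson \cite{LP23} measure the inputs by the number of
monotone subsequences needed to cover them. They obtain
$\Ot(m_am_bn^{1.5})$ time for $m_a$ non-decreasing subsequences in $a$
and $m_b$ non-increasing ones in $b$. Both assumptions are needed. As
they note, crediting Cassis, adding a steep linear function to both
vectors makes any instance monotone. With $b$ unrestricted, they obtain
$\Ot(mn^{1.5})$ time when $a$ consists of $m$ {\em uniform}, i.e.,
constant, subsequences. Hajiaghayi, Mittal and Seddighin \cite{HMS26}
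have a one-sided result for monotone subsequences, but it requires both
vectors to have entries in $\{0,\dots,O(n)\}$.

Adding a linear function changes first differences and leaves second
differences alone. This raises the following question. {\em Does it
help if just one vector is decomposable into few subsequences that are
monotone of the second order, that is, convex or concave?}

If the whole vector $a$ is convex or concave, matrix searching gives
almost linear time \cite{SMAWK,KK90}. There are extensions to piecewise
linear inputs \cite{GSM22} and to pairs of near-convex inputs
\cite{BC23}. These methods rely on each convex part occupying an
interval of positions. A subsequence has gaps, which destroy the
monotonicity of the minimizers. Indeed, a single uniform subsequence,
$a\in\{0,+\infty\}^n$, already expresses the minimum witness problem
for Boolean convolution.

\medskip\noindent{\em Contributions on $(\min,+)$ convolution.}
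We answer the question in the affirmative. If the finite coordinates of
$a$ can be decomposed into $m$ convex or concave subsequences, then the
convolution of $a$ with any $b$ can be computed in $\Ot(mn^{1.5})$
expected time, without knowing the decomposition
(Theorem~\ref{th:main}). Thus, the bound of \cite{LP23} for constant
subsequences extends to all convex and concave ones. It also extends to
monotone subsequences of every fixed order $d\ge2$
(Corollary~\ref{cor:order}). Order one is therefore the only order for
which a one-sided assumption fails to give this bound.

For a given decomposition we also obtain $\Ot(m^{3/5}n^{8/5})$ expected
time (Theorem~\ref{th:many}), which is better for $m>n^{1/4}$ and below
the general bound for $m\le n^{0.38}$. It becomes quadratic at
$m=n^{2/3}$. We show that $O(n^{2/3})$ convex subsequences make the
problem as hard as the general one (Theorem~\ref{th:hard}). We do not
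claim that our exponents are optimal. See Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
vector $a$ & vector $b$ & time & source\\ \hline\hline
$m_a$ non-decr. subs. & $m_b$ non-incr. subs. &
 $\Ot(m_am_bn^{1.5})$ & \cite{LP23}\\ \hline
monotone & arbitrary & as in general & \cite{LP23}\\ \hline
$m$ monotone subs., values $O(n)$ & values $O(n)$ &
 $\Ot(m^{2/3}n^{5/3})$ & \cite{HMS26}\\ \hline
$m$ uniform subs. & arbitrary & $\Ot(mn^{1.5})$ &
 \cite{LP23}\\ \hline\hline
$m$ convex/concave subs. & arbitrary & $\Ot(mn^{1.5})$ &
 Thm.~\ref{th:main}\\ \hline
the same, decomposition given & arbitrary & $\Ot(m^{3/5}n^{8/5})$ &
 Thm.~\ref{th:many}\\ \hline
$O(n^{2/3})$ convex subs. & arbitrary & as in general &
 Thm.~\ref{th:hard}\\ \hline
\end{tabular}
\medskip
\caption{Time bounds for the $(\min,+)$ convolution of vectors with
polynomially bounded integer entries. Our bounds and that of
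\cite{HMS26} hold in expectation.}
\label{tab}
\end{table}

\medskip\noindent{\em $(\min,+)$ matrix product.}
The $(\min,+)$ product of $n\times n$ matrices $A$ and $B$ has the
entries $c_{i,j}=\min_k(a_{i,k}+b_{k,j})$. Convex rows are of no use
here, since a large multiple of $k^2$ can be added to $a_{i,k}$ and
subtracted from $b_{k,j}$. The right counterpart of a convex function
$f$ is a Monge matrix, such as $(f(i-k))$. One Monge factor allows
$O(n^2)$ time \cite{SMAWK}. Infinite entries forming a staircase can be
tolerated \cite{KK90}, as can few violations of the adjacent Monge
inequalities \cite{Ch26}. Arbitrarily placed infinite entries, however,
can cause $\Theta(n^2)$ violations. Arbitrary placement has been handled
for geometrically weighted matrices \cite{C10}, for small entries
\cite{VX20}, and for few distinct values \cite{C10,AFJ25}. For
constantly many values, the exponent in \cite{C10} is $(3+\omega)/2$.

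\medskip\noindent{\em Contributions on $(\min,+)$ matrix product.}
Suppose that each finite entry of $A$ is taken from the same position
of one of $m$ given Monge or inverse Monge matrices. We multiply $A$ by
any $B$ in $O(\sqrt m\,n^{(3+\omega)/2+\epsilon}+mn^{2.6+\epsilon})$
expected time (Theorem~\ref{th:matrix}). For constant $m$ this is
$O(n^{2.686})$ by $\omega<2.372$, and $O(n^{2.626})$ by the recently
announced bound $\omega\le 9/4$ \cite{O26}.

\medskip\noindent{\em Techniques.}
Scaling reduces both problems to testing sums for equality. At each
scale, we split a convex function into a flat part and a curved part.
On the flat part, we count solutions modulo a random prime and subtract
the false ones. This idea is due to Chi, Duan, Xie and Zhang
\cite{CDXZ22}, and our way of listing false solutions adapts that of
\cite{HMS26} from constant to affine pieces. On the curved part, we
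fill in the gaps. Curvature guarantees that even the filled instance
has few near-solutions, so all of them can be inspected. The count
follows C\'ordoba's argument for the planar Kakeya problem \cite{Co77}
in Theorem~\ref{th:main}, and the Szemer\'edi--Trotter bound for
pseudolines \cite{CEGSW} in Theorems~\ref{th:many} and~\ref{th:matrix}.
The new ingredients are the splittings, which ensure that every entry
is accessible to one of the two methods.

\medskip\noindent{\em Paper organization.}
Section~2 collects definitions and tools. Section~3 treats convolution
and Section~4 the matrix product.

\section{Preliminaries}

We use the word RAM with $O(\log n)$-bit words, and $\Ot$ hides factors
polylogarithmic in $n$. All rationals have $O(\log n)$-bit numerators
and denominators. Indices start at $0$. Our algorithms always return
correct answers.

A subsequence of finite coordinates of $a$ is {\em convex}
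({\em concave}) if the slopes between its consecutive points $(i,a_i)$
are non-decreasing (non-increasing). Note that the points keep their
original positions $i$. Let $\cvx(a)$ be the least $m\ge1$ such that
the finite coordinates of $a$ can be decomposed into $m$ subsequences,
each convex or concave.

For a matrix $M$ and $i\le i'$, $k\le k'$, the {\em mass} of the
rectangle $[i,i']\times[k,k']$ is
$$M_{i,k'}+M_{i',k}-M_{i,k}-M_{i',k'}.$$
It is the sum of the masses of the unit cells in the rectangle, and it
is unchanged if a constant is added to a row or a column. The matrix is
{\em Monge} if all unit cells have non-negative mass, {\em strictly
Monge} if they have positive mass, and {\em inverse Monge} if $-M$ is
Monge. These properties pass to submatrices and transposes. The unit
cells of a matrix $(g(i-k))$ have as masses the second differences
$g(x-1)-2g(x)+g(x+1)$.

An {\em $m$-cover} of a vector $a$ consists of a partition
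$S_1,\dots,S_m$ of the positions of its finite coordinates and
functions $f_1,\dots,f_m:\{0,\dots,n-1\}\to\mathbb Q$, each convex or
concave, such that $|a_i-f_o(i)|\le1$ for $i\in S_o$. A decomposition
into $m$ convex or concave subsequences yields an $m$-cover in $O(mn)$
time by linear interpolation and extrapolation. An $m$-cover of a
matrix is defined in the same way, with Monge or inverse Monge matrices
$F^1,\dots,F^m$ in place of the functions.

The next two facts are standard; see, e.g., \cite{AGM97,CDXZ22}.

\begin{fact}\label{f:mult}
Two bivariate polynomials with $0/1$ coefficients and degrees below $n$
and $p$ in the two variables can be multiplied in $\Ot(np)$ time. Two
$n\times n$ matrices with entries in $\{0,1,y,\dots,y^{p-1}\}$ can be
multiplied over $\mathbb Z[y]$ in $\Ot(pn^{\omega+\epsilon})$ time, for
any fixed $\epsilon>0$.
\end{fact}

\begin{fact}\label{f:prime}
For $R\ge2$, a uniformly random prime in $[R,2R]$ divides a fixed
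non-zero integer of absolute value $n^{O(1)}$ with probability
$\Ot(1/R)$.
\end{fact}

In the {\em exact problem} for vectors, $b$ is finite and integer
targets $t_k$ are given. A pair $(k,j)$ is a {\em hit} if
$a_{k-j}+b_j=t_k$, and we must decide for each $k$ whether it has a
hit. For matrices, a hit is a triple with $a_{i,k}+b_{k,j}=t_{i,j}$,
and we must decide this for each $(i,j)$. Hits using different parts of
a cover can be sought separately. Negating the finite entries and the
targets preserves the hits. Hence, when we process one part, we may
assume that it is convex or Monge, respectively.

The usual scaling reduction (cf.\ \cite{VW13}) preserves covers.

\begin{lemma}\label{l:scale}
A $(\min,+)$ convolution or product whose first input is given with an
$m$-cover reduces to $O(\log n)$ exact problems of the same size whose
first inputs are given with $m$-covers.
\end{lemma}
\begin{proof}
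Shift the finite entries into $[0,W]$, and shift the cover accordingly.
Replace $+\infty$ in the second input by $2W+1$ and read outputs above
$2W$ as $+\infty$. Outputs involving no finite entry of the first input
are $+\infty$ and can be ignored. Let $c^{(s)}$ be the output after
each finite entry $x$ is replaced by $\lfloor x/2^s\rfloor$. It is zero
once $2^s>2W+1$. Every entry of $c^{(s)}-2c^{(s+1)}$ lies in
$\{0,1,2\}$, so the exact problems with targets $2c^{(s+1)}$ and
$2c^{(s+1)}+1$ determine $c^{(s)}$. Finally, $|x-f|\le1$ implies
$|\lfloor x/2\rfloor-f/2|\le1$ for an integer $x$, so halving a cover
gives a cover. \qed
\end{proof}

For a prime $p$, a pair or triple is a {\em false hit} if its sum minus
its target is a non-zero multiple of $p$. Call an integer $z$
{\em misleading} if $z+e$ is a non-zero multiple of $p$ for some
integer $e$ with $|e|\le7$.

\begin{remark}\label{r:mis}
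Let $x,y,t$ be integers and $|x-\alpha-\beta|\le5$. If $x+y-t$ is a
non-zero multiple of $p$, then
$(y+\lfloor\beta\rfloor)-(t-\lfloor\alpha\rfloor)$ is misleading: take
$e=x-\lfloor\alpha\rfloor-\lfloor\beta\rfloor$. For $p$ as in
Fact~\ref{f:prime}, a fixed integer of absolute value $n^{O(1)}$ is
misleading with probability $\Ot(1/R)$.
\end{remark}

\begin{lemma}\label{l:mis}
Given $p$, integers $u_0,\dots,u_{N-1}$ can be preprocessed in $\Ot(N)$
time so that, for any integer $v$ and interval $J$, the $z$ indices
$j\in J$ with $u_j-v$ misleading can be listed in $\Ot(1+z)$ time.
\end{lemma}
\begin{proof}
Sort the indices lexicographically by $(u_j\bmod p,\,u_j)$. For each
$e$, those with $u_j\equiv v-e\pmod p$ and $u_j\ne v-e$ form at most two
ranges of this order. A two-dimensional range tree reports the members
of a range that lie in $J$. \qed
\end{proof}

The last two tools are matrix versions of known techniques for points
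and pseudolines \cite{CEGSW,AS05}. We prove them in the form that we
need. In both, any entry of the matrix can be evaluated in $\Ot(1)$
time.

\begin{lemma}\label{l:sweep}
The $z$ entries of an $x\times y$ Monge matrix $M$ whose values lie in
a given interval can be listed in $\Ot(x\sqrt y+y+z)$ time.
\end{lemma}
\begin{proof}
Let $<_i$ order the columns by their entries in row $i$, with ties
broken by index. The difference of two columns is monotone in $i$, so
each pair of columns changes its order at most once. Find all these
changes by binary search. Then sweep through the rows, keeping the
columns in an array indexed by rank. Each change alters two ranks by
one, and after the changes of a row we rewrite the affected columns. In
each row, the wanted entries are consecutive in the array and are found
by binary search. This takes $\Ot(x+y^2+z)$ time. By transposition,
$\Ot(x^2+y+z)$ time is also possible. Apply the latter to groups of
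$\lceil\sqrt y\rceil$ rows. \qed
\end{proof}

\begin{lemma}\label{l:zeros}
The zeros of a strictly Monge matrix $M$ with at most $N$ rows and $N$
columns can be listed in $\Ot(N^{4/3})$ expected time.
\end{lemma}
\begin{proof}
No $2\times2$ submatrix consists of zeros. So an $x\times y$ submatrix
has at most $\min\{x+y^2,\,x^2+y\}$ zeros, and $O(x\sqrt y+y)$ zeros by
grouping the rows. Lemma~\ref{l:sweep} lists them in
$\Ot(x\sqrt y+y)$ time.

Sample $r=\lceil N^{1/3}\rceil$ columns independently, add two sentinel
columns with values $-\infty$ and $+\infty$, and sort the sample by
$<_i$ for every row $i$. This takes $\Ot(Nr)$ time and reveals the
zeros in sampled columns. A {\em trapezoid} is a triple $(c,c',I)$,
where $I$ is a maximal interval of rows in which $c'$ immediately
follows $c$ in the sample. The order of the sample evolves by at most
$\binom r2$ adjacent transpositions, so there are $O(r^2)$ trapezoids.

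A column $e$ {\em crosses} $(c,c',I)$ if $c<_ie<_ic'$ for some
$i\in I$. No sampled column crosses a trapezoid. There are $O(N^4)$
conceivable triples, and if one is crossed by more than
$y=6(N/r)\ln N$ columns, the sample misses all of these with
probability at most $N^{-6}$. Hence, with probability $1-O(N^{-2})$,
every trapezoid is crossed by at most $y$ columns. The steps below
never take more than $\Ot(N^2)$ time, so we may assume this event.

To find the crossings, follow each unsampled column $e$ through the
rows. Locate its trapezoid in the current row by binary search. The
rows of $I$ with $c<_ie<_ic'$ form an interval, so another binary
search finds the last one, and we continue from the next row. Each
crossing is met once, and the total time is $\Ot(r^2y)$.

Assign row $i$ to each trapezoid with $i\in I$ and
$M_{i,c}\le0\le M_{i,c'}$. A row with $z_i$ sampled zeros is assigned
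$z_i+1$ times, giving at most $2N+r^2$ assignments. Every zero in an
unsampled column lies in the submatrix formed by the assigned rows and
the crossing columns of some trapezoid. Searching these submatrices
takes $\Ot(N\sqrt y+r^2y)=\Ot(N^{4/3})$ time. \qed
\end{proof}

\section{$(\min,+)$ convolution}

Our algorithm for the exact problem is shown in Fig.~\ref{fig}. We
first describe its ingredients. A {\em flat piece} is a set of
positions, given with an interval containing it and an affine function
that differs from $a_i$ by at most $5$ at each position $i$ of the set.

\begin{figure}[t]
\begin{algorithmic}[1]
\REQUIRE a vector $a$ with an $m$-cover $(S_o,f_o)$, a vector $b$, and
targets $t_k$.
\ENSURE all $k$ that have a hit.
\FOR{$o=1$ \TO $m$}
\STATE apply Lemma~\ref{l:split} to $f_o$, obtaining $g$ and a family
of intervals
\STATE for each interval $I$ of the family, store $S_o\cap I$ as a flat
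piece
\STATE list all $(k,j)$ with $|g(k-j)+b_j-t_k|\le2$ by
Lemma~\ref{l:sweep}
\STATE mark $k$ for each listed pair that is a hit
\ENDFOR
\STATE count the hits that use the stored pieces by Lemma~\ref{l:flat},
and mark each $k$ with a positive count
\RETURN the marked indices
\end{algorithmic}
\caption{The algorithm for the exact problem. For a concave $f_o$,
Lemmas~\ref{l:split} and~\ref{l:sweep} are applied after negation.}
\label{fig}
\end{figure}

\begin{lemma}\label{l:flat}
Let $S$ be the union of $P$ disjoint flat pieces whose intervals have
total size $\Lambda\ge1$. The numbers of hits $(k,j)$ with $k-j\in S$
can be computed for all $k$ in $\Ot(nP+n\sqrt\Lambda)$ expected time.
\end{lemma}
\begin{proof}
Choose a random prime $p\in[R,2R]$, where $R=2\lceil\sqrt\Lambda\rceil$.
The product
$$\Big(\sum_{i\in S}x^iy^{a_i\bmod p}\Big)
  \Big(\sum_jx^jy^{b_j\bmod p}\Big)$$
gives, for each $k$, the number of hits plus the number of false hits
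with $k-j\in S$. It is computed in $\Ot(nR)$ time.

It remains to count the false hits. Take a piece with interval $I$ and
affine function $\sigma i+\eta$, and put
$$u_j=b_j+\lfloor-\sigma j\rfloor,\qquad
  v_k=t_k-\lfloor\sigma k+\eta\rfloor.$$
By Remark~\ref{r:mis}, $u_j-v_k$ is misleading for every false hit
using this piece. For each $k$, list by Lemma~\ref{l:mis} all $j$ with
$k-j\in I$ and $u_j-v_k$ misleading. Count those for which $k-j$ belongs
to the piece and $(k,j)$ is a false hit. The pieces are disjoint, so
each false hit is counted once. Over all pieces there are at most
$n\Lambda$ candidates, and each is listed with probability $\Ot(1/R)$.
The expected time is $\Ot(nR+nP+n\Lambda/R)$. \qed
\end{proof}

A convex function may need $\Omega(n)$ flat pieces. The next lemma
shows that outside $O(\sqrt n)$ such pieces it is close to one function
that is curved everywhere. We obtain this function by touching the
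graph from below with parabolas. Put $L=\lceil\sqrt n\rceil$.

\begin{lemma}\label{l:split}
Let $f:\{0,\dots,n-1\}\to\mathbb Q$ be convex. In $O(n)$ time one can
find a function $g:\mathbb Z\to\mathbb Q$ and at most $5n/L$ disjoint
intervals of positions such that
\begin{enumerate}
\item all second differences of $g$ are at least $2/L^2$;
\item on each interval, $f$ is within $1$ of a known affine function;
\item $|f(x)-g(x)|\le1$ at every position outside the intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be the lower convex hull of the points $(x,f(x)-x^2/L^2)$,
extended linearly on both sides, and let $g(x)=h(x)+x^2/L^2$. Then the
first property holds, $g\le f$ at all positions, and $g=f$ at the
vertices of the hull.

Let $u<v$ be consecutive vertices, and let $\ell$ be the affine
function agreeing with $f$ at $u$ and $v$. For $u\le x\le v$,
\begin{equation}\label{eq:sand}
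\ell(x)-\frac{(x-u)(v-x)}{L^2}=g(x)\le f(x)\le\ell(x).
\end{equation}
If $v-u\le L$, this gives $|f-g|\le1/4$ on $[u,v]$.

Suppose that $v-u>L$. Let $\sigma$ be the slope of $\ell$ and
$\delta(x)=f(x+1)-f(x)$. Applying (\ref{eq:sand}) at $u+1$ and $v-1$
gives
$$\sigma-\frac{v-u}{L^2}\le\delta(u)\le\dots\le\delta(v-1)
  \le\sigma+\frac{v-u}{L^2}.$$
Cut $[u,v)$ into maximal intervals on which both
$\lfloor(x-u)/L\rfloor$ and $\lfloor L\delta(x)\rfloor$ are constant.
The former changes at most $(v-u)/L$ times and the latter at most
$2(v-u)/L+1$ times. So we get at most $3(v-u)/L+2\le5(v-u)/L$
intervals. Each has at most $L$ positions, and $\delta$ varies on it by
less than $1/L$. If it starts at $x_0$, then $f(x)$ is within $1$ of
$f(x_0)+(x-x_0)\delta(x_0)$ on it. Summing over the hull edges
completes the proof. \qed
\end{proof}

\begin{lemma}\label{l:count}
Suppose that all second differences of $g$ are at least $2/L^2$. For
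any $b$ and $t$, the $(2n-1)\times n$ matrix $M_{k,j}=g(k-j)+b_j-t_k$
is Monge and has $O(n^{1.5}\sqrt{\log n})$ entries in $[-2,2]$.
\end{lemma}
\begin{proof}
Every unit cell has mass at least $2/L^2$. Call an entry in $[-2,2]$
small. If all four corners of $[k,k']\times[j,j']$ are small, then the
mass of the rectangle is at most $8$, so $(k'-k)(j'-j)\le4L^2$. Hence
two columns at distance $D$ are both small in at most $1+4L^2/D$ rows.
If row $k$ has $d_k$ small entries, then
$$\sum_k\binom{d_k}{2}\le\sum_{D=1}^{n-1}n\Big(1+\frac{4L^2}{D}\Big)
  =O(n^2\log n).$$
Thus $\sum_kd_k^2=O(n^2\log n)$, and the Cauchy--Schwarz inequality
gives the claim. \qed
\end{proof}

We next show how to find a decomposition. We use the greedy method and
dynamic programming for convex chains (cf.\ \cite{CK80}), restricted to
a sparse random graph.

\begin{lemma}\label{l:find}
Let $m=\cvx(a)$. In $\Ot(m^2n)$ expected time one can decompose the
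finite coordinates of $a$ into convex or concave subsequences whose
expected number is $O(m\log n)$.
\end{lemma}
\begin{proof}
Let $Y$ be a set of $s$ positions containing a convex subsequence $Q$
of length at least $s/\mu$, where $\mu$ is given. We show how to find
one of length at least $s/(2\mu)$, with probability at least
$1-n^{-2}$. Distances below are differences of ranks in $Y$.

Put $\gamma=\lceil4\ln n\rceil$ and
$K=4\gamma\mu(\lceil\log_2n\rceil+2)$, and let $H\ge0$ be the least
integer with $K2^H\ge s$. Let $Y_0=Y$, and let $Y_{h+1}$ keep each
element of $Y_h$ independently with probability $1/2$. Join two
positions by an edge if, for some $h\le H$, both lie in $Y_h$ and their
distance is at most $K2^h$. The expected number of edges is at most
$\sum_hsK2^h4^{-h}\le2sK$. Sort the edges by slope, with ties broken by
left endpoint. Start with $\mathrm{len}(i)=1$ for all $i$, and for each
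edge $i<i'$ in this order set
$\mathrm{len}(i')\gets\max\{\mathrm{len}(i'),\mathrm{len}(i)+1\}$. This
finds a longest convex subsequence that is a path in the graph, in
$\Ot(\mu n)$ expected time.

With probability at least $1-n^{-2}$, for all $h\le H$, any
$\gamma2^h$ consecutive elements of $Q$ include an element of $Y_h$.
Assume this. We build a long path inside $Q$. Start with $Q\cap Y_H$;
its consecutive pairs are edges, and we call them active. For
$h=H-1,\dots,0$, process each active pair, which is consecutive in
$Q\cap Y_{h+1}$. If its distance is at most $K2^h$, insert all elements
of $Q\cap Y_h$ between its ends. The resulting pairs are edges and are
active at the next level. Otherwise, keep the pair as a final edge.

At most $s/(K2^h)$ pairs become final at level $h$, and each skips
fewer than $\gamma2^{h+1}$ elements of $Q$. At the two ends of $Q$ we
lose nothing if $H=0$, and at most $2\gamma2^H\le4\gamma s/K$ elements
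otherwise. The total loss is at most $(2H+4)\gamma s/K\le s/(2\mu)$, as
required.

Now try $\mu=1,2,4,\dots$, each time starting with all finite
positions. Perform $\lceil2\mu\ln n\rceil+1$ rounds. In a round, run the
procedure on the remaining positions for $a$ and for $-a$, and remove
the longer result. Stop when no position remains. For $\mu\ge m$, each
successful round removes at least a $1/(2\mu)$ fraction of the
positions. So the trial fails with probability $O(n^{-1}\log n)$ if
$m\le\mu<n$, and never if $\mu\ge n$, when $H=0$. A trial takes
$\Ot(\mu^2n)$ expected time and produces $O(\mu\log n)$ subsequences.
Both bounds follow. \qed
\end{proof}

\begin{theorem}\label{th:main}
Let $a,b$ be $n$-dimensional vectors whose entries are $+\infty$ or
polynomially bounded integers. Their $(\min,+)$ convolution can be
computed in $\Ot(\cvx(a)\,n^{1.5})$ expected time. If an $m$-cover of
$a$ is given, it can be computed in $\Ot(mn^{1.5})$ expected time.
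\end{theorem}
\begin{proof}
Suppose first that a cover is given. By Lemma~\ref{l:scale}, it
suffices to analyze the algorithm in Fig.~\ref{fig}. The stored sets
are disjoint flat pieces, since $a$ is within $2$ of an affine function
on each. Only indices having a hit are marked. Conversely, let $(k,j)$
be a hit with $k-j\in S_o$. If $k-j$ belongs to a stored piece, then
$k$ is marked in line~7. Otherwise $|a_{k-j}-g(k-j)|\le2$, so the pair
is listed in line~4 and $k$ is marked in line~5.

By Lemmas~\ref{l:sweep} and~\ref{l:count}, an iteration of the loop
takes $\Ot(n^{1.5})$ time. In line~7 we have $P\le5m\sqrt n$ and
$\Lambda\le mn$, so this line takes $\Ot(mn^{1.5})$ expected time.

If no cover is given, obtain one from Lemma~\ref{l:find}, and run the
naive quadratic algorithm in parallel. For $m=\cvx(a)$ we have
$\min\{m^2n,n^2\}\le mn^{1.5}$, which gives the first bound. \qed
\end{proof}

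\noindent{\em Example 1.}
Assign each position $i$ arbitrarily one of the values $i^2$,
$\lfloor n^3\sqrt i\rfloor$ and $+\infty$. The resulting vector has a
$2$-cover, consisting of $x^2$ and a concave rational approximation of
$n^3\sqrt x-1/2$. So it can be convolved with any vector in
$\Ot(n^{1.5})$ expected time, although it may have $n$ distinct values
and alternate between the two functions at every step.

\medskip
Following Eli\'a\v s and Matou\v sek \cite{EM13}, call a subsequence
{\em monotone of order $d$} if the divided differences of order $d$ of
its consecutive points $(i,a_i)$ are all non-negative or all
non-positive. Order one is ordinary monotonicity.

\begin{corollary}\label{cor:order}
Let $a,b$ be as in Theorem~\ref{th:main} and $d\ge2$. If the finite
coordinates of $a$ can be decomposed into $m$ subsequences monotone of
order $d$, then the convolution can be computed in $\Ot(dmn^{1.5})$
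expected time.
\end{corollary}
\begin{proof}
A divided difference of order $r+1$ is a positive multiple of the
difference of two consecutive ones of order $r$. So if those of order
$r$ include $s$ non-zero terms of alternating signs, those of order
$r+1$ include $s-1$ such terms. Hence, in a subsequence monotone of
order $d$, the differences of order two include at most $d-1$ such
terms. They split into at most $d-1$ runs, each non-negative or
non-positive. Assign each point to the run of the triple centred at it,
and the two end points to the first and last run. This gives at most
$d-1$ convex or concave subsequences. Thus $\cvx(a)\le(d-1)m$. \qed
\end{proof}

For large $m$, most subsequences are sparse, and filling in all their
gaps is wasteful. A different splitting then does better.

\begin{theorem}\label{th:many}
Let $a,b$ be as in Theorem~\ref{th:main}. Given an $m$-cover of $a$,
their $(\min,+)$ convolution can be computed in $\Ot(m^{3/5}n^{8/5})$
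expected time.
\end{theorem}
\begin{proof}
We may assume $m\le n^{2/3}$ and, by Lemma~\ref{l:scale}, consider the
exact problem. Put $\lambda=\lceil n^{2/5}m^{-3/5}\rceil$. Fix a part
$S_o$ with a convex function $f$, extended linearly to position $n$.
Cut $[0,n)$ into at most $|S_o|/\lambda+1$ intervals $[u,v)$, each
containing at most $\lambda$ elements of $S_o$. With $[u,v)$ associate
the three lines that agree with $f$ at $\{u,v\}$, at $\{u,u+1\}$ and at
$\{v-1,v\}$, respectively. Call $i\in S_o\cap[u,v)$ flat if $f(i)$ is
within $1$ of one of these lines, and curved otherwise.

The flat positions of all parts form at most $3(n/\lambda+m)$ flat
pieces with $\Lambda\le3mn$. Lemma~\ref{l:flat} handles them in
$\Ot(n^2/\lambda+\sqrt m\,n^{1.5})$ expected time.

For a curved $i$, the point $(i,a_i)$ is strictly below the first line
and strictly above the other two. Let $T\subseteq S_o$ consist of
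curved positions, at most one from each interval. Consider the polygonal
line through the points $(i,a_i)$, $i\in T$, and the points of the graph
of $f$ at all interval endpoints. Over $[u,v]$ its slopes lie between
$f(u+1)-f(u)$ and $f(v)-f(v-1)$, and the slope strictly increases at
each $i\in T$. So the line is convex, and the slopes between
consecutive points of $T$ strictly increase. These points are integral,
so each increase is at least $n^{-2}$. Therefore the points
$(i,a_i-i^2/n^3)$, $i\in T$, still form a convex sequence. Interpolate
and extrapolate them linearly and add $x^2/n^3$. We obtain a function
$g_T$ with positive second differences and $g_T(i)=a_i$ on $T$.

Choose $q$ at random among the first $2\lceil\lambda\log_2n\rceil$
primes, so that $q=\Ot(\lambda)$. Call a curved position isolated if no
other curved position of its interval is congruent to it modulo $q$.
The relevant differences have at most $\lambda\log_2n$ prime divisors
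in total, so each curved position is isolated with probability at least
$1/2$. Let $T_\rho$ be the set of isolated positions congruent to
$\rho$. For each pair of residues of $k$ and $j$, with difference
$\rho$, the matrix
$$\big(g_{T_\rho}(k-j)+b_j-t_k\big)$$
on these two residue classes is strictly Monge and has $O(n/q)$ rows
and columns. Every hit using an isolated position is a zero of one of
these $q^2$ matrices. By Lemma~\ref{l:zeros}, we list and check the
zeros in $\Ot(q^2(n/q)^{4/3})=\Ot(n^{4/3}\lambda^{2/3})$ expected time.
Repeat with fresh primes until each curved position has been isolated
at least once. The expected number of repetitions is $O(\log n)$.

The total for all parts is
$\Ot(n^2/\lambda+\sqrt m\,n^{1.5}+mn^{4/3}\lambda^{2/3})
=\Ot(m^{3/5}n^{8/5})$. \qed
\end{proof}

By Lemma~\ref{l:find}, the same bound holds with $m=\cvx(a)$ and no
given cover as long as $m\le n^{3/7}$.

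We close the section with the reduction from the general case. It uses
the parabolas in an $s\times s^2$ grid, familiar from Valtr's
construction of many unit distances in a strictly convex norm
\cite{V05}.

\begin{theorem}\label{th:hard}
The $(\min,+)$ convolution of two $n$-dimensional vectors of
polynomially bounded integers reduces in $O(n)$ time to one instance of
dimension $O(n)$ in which the finite coordinates of the first vector
are given with a decomposition into $O(n^{2/3})$ convex subsequences.
\end{theorem}
\begin{proof}
Let $W\ge1$ bound the absolute values in $a$ and $b$, and let
$s=\lceil n^{1/3}\rceil$. Write each position as $i=xs^2+y$ with
$0\le x<s$ and $0\le y<s^2$. Define vectors of dimension $2s^3$ by
$$a'_{2s^2x+y}=a_i+8Wy,\qquad b'_{2s^2x+y}=b_i+8Wy,$$
with all other coordinates $+\infty$. Let $c'$ be their convolution.
Adding two new positions causes no carry. So for $0\le Y<2s^2$, the
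value $c'_{2s^2X+Y}-8WY$ is the minimum of $a_i+b_j$ over the pairs
whose digits sum to $X$ and $Y$. We obtain $c_k$ as the minimum over
the at most two pairs $(X,Y)$ with $Xs^2+Y=k$.

Group the finite coordinates of $a'$ by the value of $y-x^2$. There are
fewer than $2s^2$ groups, and the values of $x$ in a group are
consecutive integers. On passing from $x$ to $x+1$, the digit $y$ grows
by $z=2x+1$ and the position by $2s^2+z$. The slope is therefore within
$W/s^2$ of $8Wz/(2s^2+z)$. At the next step $z$ is replaced by
$z+2\le2s^2$, and the latter expression grows by
$$\frac{32Ws^2}{(2s^2+z)(2s^2+z+2)}\ge\frac{2W}{s^2}.$$
Hence the slopes are non-decreasing, and each group is convex. \qed
\end{proof}

\section{$(\min,+)$ matrix product}

The mass of a Monge matrix need not be constant along diagonals, so we
use a two-dimensional splitting. We divide the matrix into square
blocks and consider the four rectangles between an entry and the
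corners of its block. If one of them has small mass, the entry is close
to the sum of a row term and a column term. If all four have large
mass, the entry can be perturbed without destroying the Monge property
of suitable submatrices.

\begin{theorem}\label{th:matrix}
Let $A,B$ be $n\times n$ matrices whose entries are $+\infty$ or
polynomially bounded integers. Given an $m$-cover of $A$, their
$(\min,+)$ product can be computed in
$O(\sqrt m\,n^{(3+\omega)/2+\epsilon}+mn^{2.6+\epsilon})$ expected time,
for any fixed $\epsilon>0$.
\end{theorem}
\begin{proof}
We may assume $m\le n$ and, by Lemma~\ref{l:scale}, consider the exact
problem. In this proof, $L=\lceil n^{2/5}\rceil$. Fix a part $S_o$ with
a Monge matrix $F$. Divide the positions into blocks
$[uL,(u+1)L)\times[vL,(v+1)L)$, with corners
$\{uL,(u+1)L\}\times\{vL,(v+1)L\}$. Repeat the last row and column of
$F$ so that it is defined at all corners; it remains Monge.

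Call $(i,k)\in S_o$ flat if, for some corner $(i_0,k_0)$ of its block,
the rectangle spanned by $(i,k)$ and $(i_0,k_0)$ has mass at most $4$
in $F$. Assign it to one such corner. Then
\begin{equation}\label{eq:flat}
|a_{i,k}-\alpha_i-\beta_k|\le5,\quad\text{where }
\alpha_i=F_{i,k_0},\ \ \beta_k=F_{i_0,k}-F_{i_0,k_0}.
\end{equation}
Call the other positions of $S_o$ curved.

{\em Flat positions.} We treat those of all parts together. Choose a
random prime $p\in[R,2R]$, where
$R=2\lceil\sqrt m\,n^{(3-\omega)/2}\rceil$. Form the matrix with
entries $y^{a_{i,k}\bmod p}$ at the flat positions and zeros elsewhere,
and multiply it by $(y^{b_{k,j}\bmod p})$. In
$\Ot(Rn^{\omega+\epsilon/2})$ time this gives, for each $(i,j)$, the
number of hits plus the number of false hits that use flat positions.

To count the false hits, take each part, block, corner of the block,
and column $j$ of $B$. For the rows $i$ and columns $k$ of the block,
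put
$$u_k=b_{k,j}+\lfloor\beta_k\rfloor,\qquad
  v_i=t_{i,j}-\lfloor\alpha_i\rfloor.$$
List the pairs with $u_k-v_i$ misleading by Lemma~\ref{l:mis}. Count
those that are assigned to this part and corner and form a false hit
with $j$. By (\ref{eq:flat}) and Remark~\ref{r:mis}, every false hit
using a flat position is counted exactly once. There are $O(mn^3/L^2)$
such listings, each taking $\Ot(L+L^2/R)$ expected time. Their total
cost is $\Ot(mn^3/L+mn^3/R)$.

{\em Curved positions.} For the fixed part, define an $n\times n$
matrix $G$ by
$$G_{i,k}=\begin{cases}
a_{i,k}&\text{if $(i,k)\in S_o$ is curved},\\
F_{i,k}-ik/n^2&\text{otherwise}.
\end{cases}$$
It differs from $F$ by at most $1$ everywhere. We claim that its
submatrix on any residue class of rows and any residue class of columns
modulo $L$ is strictly Monge. A unit cell of this submatrix is an
$L\times L$ square of $G$. If no vertex of the square is curved, its
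mass in $G$ exceeds its mass in $F$ by $L^2/n^2$, so it is positive. If
a vertex $(i,k)$ is curved, the square contains the rectangle spanned
by $(i,k)$ and one of the corners of its block. Its mass in $F$ then
exceeds $4$, so its mass in $G$ is positive. This proves the claim.

For each $j$ and each of the $L^2$ pairs of residue classes, apply
Lemma~\ref{l:zeros} to the corresponding submatrix of
$(G_{i,k}+b_{k,j}-t_{i,j})_{i,k}$. Its zeros at curved positions are
exactly the hits using these positions. Over all parts, this takes
$\Ot(mnL^2(n/L)^{4/3})=\Ot(mn^{2.6})$ expected time.

Since $n^3/L\le n^{2.6}$ and $mn^3/R\le\sqrt m\,n^{(3+\omega)/2}$, the
theorem follows. \qed
\end{proof}

\noindent{\em Example 2.}
A matrix with at most $m$ distinct finite values in each row has an
$m$-cover by matrices with constant rows. For another case, take
integers $x_i$ and $y_k$, an arbitrary bipartite graph on them, and a
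convex or concave function $\varphi$. Let
$a_{i,k}=\lfloor\varphi(x_i-y_k)\rfloor$ on the edges and
$a_{i,k}=+\infty$ elsewhere. After sorting the $x_i$ and the $y_k$, and
permuting the rows of $B$ accordingly, the matrix $(\varphi(x_i-y_k))$
is a $1$-cover, provided that its entries are given as $O(\log n)$-bit
rationals. No algebraic description of $\varphi$ is needed.

\end{document}
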